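# A short proof of corrected error bounds for derivative-free active subspaces with non-independent variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lamboni and Kucherenko estimate the active subspace matrix from function values at spherically perturbed points. Their main theorem bounds the bias and the mean squared error of this estimator, using concentration of measure and eighth-order moments. We give a half-page analysis that uses only a first-order Taylor expansion and moments of linear forms. The theorem is false in the generality in which it is printed, as explicit examples show, so we prove a corrected version valid for every step size and sample size. It implies the printed mean squared error bound, with the printed constant, in a range of step sizes that is optimal in order. For independent inputs, the rate $d^2N^{-1}$ improves to the exact order $dN^{-1}$.

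**Keywords:** Active subspaces; Dependent variables; Finite differences; Mean squared error; Shapley effects.

## 1. Introduction

The active subspaces of a function $f:\mathbb R^d\to\mathbb R$ are spanned by the leading eigenvectors of the second-moment matrix of its gradient. When derivatives are unavailable, this matrix can be estimated from random directional differences [2, 3]. For non-independent inputs, Lamboni and Kucherenko [1] introduce a matrix $C'$ based on the dependent gradient of [4], and an estimator $\widehat{C'}$ with step size $h$ and sample size $N$. Their Theorem 2, which we take as their main theorem, bounds the bias of $\widehat{C'}$ and the mean squared error (MSE) of its trace.

The only argument we know for that theorem is the one in [1, Appendices B–C]. It combines a multi-index Taylor expansion, concentration on the sphere, a lemma on moments of all orders and a three-factor Hölder inequality. For estimators of the gradient itself, concentration is used in [5] and Poincaré inequalities in [6]. For smooth functions, it is standard instead to split a difference quotient into a linear term and a remainder ([7, Lemma 1], [8]). We borrow this splitting. It gives a second-moment bound in each direction, and applying that bound twice controls the variance of the trace.

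A correction is needed, for an elementary reason. If a derivative $g$ is estimated with bias $b$, then the product of two independent estimates has bias
$$(g+b)^2-g^2=b^2+2gb .$$
The computation in [1, Appendix C] keeps only $b^2$. Adding a linear function to $f$ changes $g$ but not $b$, so the omitted term can be arbitrarily large. **The printed theorem is therefore false without further restrictions, and we do not claim to prove it in that form.**

We obtain two things. First, we prove corrected bounds for all $h$ and $N$, with no concentration or Poincaré inequality (Theorem 1). Second, we recover the printed MSE bound (Corollary 1)

- when $Nh^2$ is small, for arbitrary input distributions;
- when $Nh^4$ is small, for regular input distributions such as Gaussian or uniform ones.

In the second case the printed bias bound also holds, and every choice $h\propto N^{-\tau}$ recommended in [1] is covered for large $N$. Neither range can be enlarged in order.

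Section 2 fixes the notation. Section 3 states the bounds, and Appendix A contains the whole proof of the main one. Section 4 treats the Shapley formula of [1]. Section 5 gives the counterexamples, and Section 6 concludes.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\preceq$ for the order on symmetric matrices. The symbol $\mathcal O(h^k)$ refers to $h\to0$, uniformly in $N$, with all other data fixed.

### 2.1. Spherical perturbations

Let $V=RU$, where $U$ is uniform on the unit sphere, $R>0$ is independent of $U$, and $\mathbb E R^2=d\sigma^2$. Put $Z:=V/\sigma$. The moments $\mathbb E U_1^2=1/d$ and $\mathbb E U_1^4=3/(d(d+2))$ give $\mathbb E[ZZ^T]=I$ and, for $u\in\mathbb R^d$,
$$\mathbb E(u\cdot Z)^4=\kappa|u|^4,\qquad \kappa:=\frac{3\,\mathbb E|Z|^4}{d(d+2)} .$$
We say that the radius is *uniform* if $R\sim\mathcal U(0,\sqrt{3d\sigma^2})$. In that case
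$$\mathbb E|Z|^k=\frac{(3d)^{k/2}}{k+1},\qquad \kappa=\frac{27d}{5(d+2)}\le\frac{27}5 .\tag{1}$$

### 2.2. Dependent gradients and assumptions

Let $X$ be the input vector and $G$ its tensor metric, with $G=I$ for independent inputs. Write $A:=G^{-1}(X)$ for the symmetric generalized inverse. The dependent gradient at $X$ is $A\nabla f(X)$, and
$$C':=\mathbb E\left[A\nabla f(X)\nabla f(X)^TA\right].$$
Put $r(x,y):=f(x+y)-f(x)-\nabla f(x)\cdot y$.

**Assumption (A1).** The function $f$ lies in the Hölder class $\mathcal H_2$, with first- and second-order constants $M_1>0$ and $M_2$. That is, $|\nabla f(x)|\le M_1$ and $|r(x,y)|\le M_2|y|^2$ for all $x,y$.

**Assumption (A2).** $\mathbb E\|A\|^2<\infty$ and $\mathbb E R^3<\infty$.

Assumption (A2) makes the expectations in the bias computation finite, a point left implicit in [1].

## 3. Computations of active subspaces with non-independent variables

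### 3.1. The estimator and the printed bounds

Fix real numbers $\beta_\ell,\zeta_\ell$, $1\le\ell\le L$, with
$$\sum_\ell\zeta_\ell=0,\qquad\sum_\ell\zeta_\ell\beta_\ell=1.\tag{2}$$
These are the first two constraints of [1], and we need no others. *Central differences* correspond to $\beta=(1,-1)$ and $\zeta=(\frac12,-\frac12)$. Put $t:=h\sigma$, $B_k:=\sum_\ell|\zeta_\ell||\beta_\ell|^k$ and
$$\Delta(x,z):=\frac1t\sum_\ell\zeta_\ell f(x+t\beta_\ell z).$$
Given mutually independent copies $X_i$ of $X$ and $Z_i,Z_i'$ of $Z$, the estimator and its error are
$$\widehat{C'}:=\frac1N\sum_{i=1}^N\Delta(X_i,Z_i)\Delta(X_i,Z_i')\,G^{-1}(X_i)Z_iZ_i'^TG^{-1}(X_i),\qquad \mathrm{MSE}:=\mathbb E\left[\operatorname{Tr}^2(\widehat{C'}-C')\right].\tag{3}$$

**Remark 1.** Expanding (3) gives a sum over all pairs $(\ell_1,\ell_2)$. The definition in [1] is printed with $\ell_1\le\ell_2$, but the proof there uses the product of two full sums, as in (3). The restricted sum is inconsistent even for linear $f$ (Section 5.1). The centering constant $K_0$ of [1] cancels in (3), by (2).

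Let $T$ be the all-ones matrix and $S:=\sum_{\ell_1\le\ell_2}|\zeta_{\ell_1}\zeta_{\ell_2}|\beta_{\ell_1}^2\beta_{\ell_2}^2$. Theorem 2 of [1] asserts that
$$\mathbb E\widehat{C'}-C'\preceq dM_2^2h^2S\,\mathbb E[R^2]\,\mathbb E[ATA]+\mathcal O(h^2),\tag{P1}$$
and, for a uniform radius, that
$$\mathrm{MSE}\le d^4M_2^4t^4S^2\big(\mathbb E\operatorname{Tr}(ATA)\big)^2+\mathcal V,\qquad \mathcal V:=\frac{\sqrt{432}\,M_1^4B_1^4}{c_0^2N}\big\|Z^TA^2Z'\big\|_4^2 .\tag{P2}$$
Here $c_0$ is an absolute constant such that $\mathbb P(|F(U)-\mathbb EF(U)|\ge s)\le2e^{-c_0ds^2}$ for every $1$-Lipschitz $F$. We need it only to compare constants. Since $\sqrt d\,U_1$ tends in law to a standard Gaussian, $c_0\le\frac12$, and hence $\sqrt{432}/c_0^2>83$.

### 3.2. Upper bounds of the bias and the mean squared error

Define
$$\varepsilon:=tM_2B_2,\qquad \delta:=\frac{\varepsilon\,\mathbb E|Z|^3}{\sqrt d}.$$
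Thus $\delta$ is proportional to $h$, and $\delta=\sqrt{27}\,d\varepsilon/4$ for a uniform radius.

**Theorem 1.** *Assume (A1)–(A2), and let $h>0$ and $N\ge1$. For any spherical $V$,*
$$\pm\big(\mathbb E\widehat{C'}-C'\big)\preceq(\delta^2+2M_1\delta)\,\mathbb E[A^2].\tag{4}$$
*If the radius is uniform, then*
$$\mathrm{MSE}\le(\delta^2+2M_1\delta)^2\big(\mathbb E\|A\|^2\big)^2+\frac{30\,(M_1+\delta)^4}{N}\,\mathbb E\operatorname{Tr}A^4 .\tag{5}$$
*The two terms of (5) bound the squared bias and the variance of $\operatorname{Tr}\widehat{C'}$, respectively.*

*Proof.* See Appendix A. ∎

The term $2M_1\delta$ accounts for the cross term omitted in [1]. In general the cross term really has order $h$ (Section 5.3), but it gains one order when the inputs are regular.

**Assumption (A3).** The map $G^{-1}$ is bounded and Lipschitz, $\mathbb ER^4<\infty$, and $X$ has a density $p$ with $\int|p(x+y)-p(x)|\,dx\le K|y|$ for some $K$ and all $y$.

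The conditions on $X$ and $G$ hold for independent uniform inputs. They also hold for non-degenerate Gaussian inputs, for which $G$ is constant.

**Proposition 1.** *Under (A1)–(A3), $\mathbb E\widehat{C'}-C'=\mathcal O(h^2)$. In particular, (P1) holds.*

*Proof.* See Appendix B. ∎

**Corollary 1.** *Assume (A1)–(A2) and a uniform radius. Then $\mathrm{MSE}\le\mathcal V$, so that (P2) holds even without its first term, in each of the following cases:*

*(i) $\delta\le M_1\min(\frac14,N^{-1/2})$;*

*(ii) (A3) holds and $Nh^4\le c$, for a suitable $c>0$ independent of $h$ and $N$.*

*Proof.* Put $Q:=M_1^4\,\mathbb E\operatorname{Tr}A^4/N$. We have $B_1\ge1$ by (2), and
$$\|Z^TA^2Z'\|_4^2\ge\|Z^TA^2Z'\|_2^2=\mathbb E\operatorname{Tr}A^4 .$$
So $\mathcal V\ge83Q$, and we may assume $0<Q<\infty$. In both cases $\delta\le M_1/4$, provided $c$ is small. The variance is then at most $30(5/4)^4Q<74Q$. In case (i), the squared bias is at most $(9/4)^2Q$, because $(\mathbb E\|A\|^2)^2\le\mathbb E\operatorname{Tr}A^4$. In case (ii), it is $\mathcal O(h^4)$ by Proposition 1, hence at most $9Q$ for small $c$. ∎

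**Corollary 2.** *Assume (A1), $G=I$ and a uniform radius. If $\sigma dM_2B_2\le\sqrt2$ and $h\le N^{-1/2}$, then*
$$\mathrm{MSE}\le31\,(M_1+2)^4\,dN^{-1}.$$

*Proof.* Here $\delta\le2h\le2$, so $\delta^2+2M_1\delta\le4h(1+M_1)\le h(M_1+2)^2$. Apply (5). ∎

Since $S\ge B_2^2/2$, this condition on $\sigma$ follows from the one in [1, Corollary 2], where the stated rate is $d^2N^{-1}$. The order $dN^{-1}$ is exact (Section 5.1).

The variance bound in (5) depends on $h$, whereas $\mathcal V$ does not. Some such dependence is unavoidable for general coefficients (Section 5.4). The following complement, which is not used above, removes it for central differences.

**Proposition 2.** *Assume (A1)–(A2) and a uniform radius. If $\Delta(x,\cdot)$ is odd for every $x$, then $\operatorname{Var}(\operatorname{Tr}\widehat{C'})\le\mathcal V$ for all $h$ and $N$.*

*Proof.* See Appendix C. ∎

## 4. Derivative-based Shapley effects

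Theorem 4 of [1] is correct as printed. It is an instance of the formula of Deng and Papadimitriou for weighted graphs [9]. For completeness we recall a proof by complementation, a known device (see [10]).

Put $a_{jk}:=\mathbb E|(A\nabla f(X))_j(A\nabla f(X))_k|$, assumed finite. For $u\subseteq\{1,\dots,d\}$, let $\eta(u):=\sum_{j,k\in u,\ j\le k}a_{jk}$.

**Theorem 2** ([1, 9]). *The Shapley value of $j$ for $\eta$ is $a_{jj}+\frac12\sum_{k\ne j}a_{jk}$.*

*Proof.* The Shapley value is the mean of $\eta(u\cup\{j\})-\eta(u)=a_{jj}+\sum_{k\in u}a_{jk}$, where $u\subseteq\{1,\dots,d\}\setminus\{j\}$ has probability $\frac1d\binom{d-1}{|u|}^{-1}$. This law is invariant under complementation, so each $k\neq j$ lies in $u$ with probability $\frac12$. ∎

## 5. Illustrations

Throughout, $G=I$ and the radius is uniform. Sections 5.1–5.3 use central differences.

### 5.1. A linear model

Let $f(x)=x_1$ and $X\sim\mathcal N(0,I)$, so that $M_2=0$ and $C'=e_1e_1^T$. The estimator with the restricted sum has mean
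$$\sum_{\ell_1\le\ell_2}\zeta_{\ell_1}\beta_{\ell_1}\zeta_{\ell_2}\beta_{\ell_2}\,C'=\tfrac34C'.$$
Its MSE is at least $1/16$, while the right side of (P2) tends to $0$ as $N\to\infty$. So the full sum is required.

The estimator (3) is unbiased for this model. Since $\mathbb E[Z_1^2ZZ^T]=\frac\kappa3(I+2e_1e_1^T)$, it satisfies $N\cdot\mathrm{MSE}=\kappa^2(d+8)/9-1$, which has order $d$.

### 5.2. A smooth model for which (P2) fails

Let $f(x)=ax_1+\sin x_1$ with $a>0$, and $X\sim\mathcal N(0,I)$. Then $M_2=\frac12$ for every $a$, and
$$\mathbb E[\Delta(x,Z)Z]=(a+\lambda\cos x_1)e_1,\qquad\lambda:=t^{-1}\mathbb E[Z_1\sin(tZ_1)]\in(-1,1).$$
Therefore
$$\operatorname{Tr}\big(C'-\mathbb E\widehat{C'}\big)=2a(1-\lambda)e^{-1/2}+(1-\lambda^2)\,\mathbb E\cos^2X_1 .$$
This is unbounded in $a$, while the first term of (P2) does not depend on $a$. For every $d$ and $h$, (P2) thus fails once $a$, and then $N$, are large.

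Moreover, $1-\lambda\sim\kappa t^2/6$ as $h\to0$. For a large fixed $a$, (P2) therefore eventually fails whenever $h\to0$ and $Nh^4\to\infty$. As (A3) holds here, the range in Corollary 1(ii) is optimal in order.

### 5.3. Irregular inputs for which (P1) fails

Let $f(x)=\int_0^{x_1}(1+\min(|s|,1))\,ds$, and suppose $|X_1|\le\frac12$. For $|x_1|\le\frac12$ and $t\sqrt{3d}\le\frac12$,
$$\mathbb E[\Delta(x,Z)Z]-\nabla f(x)=t\,\omega(x_1/t)\,e_1,\qquad\omega(v):=\frac12\int_{-1}^1\mathbb E\big[Z_1^2(|v+sZ_1|-|v|)\big]ds .$$
The function $\omega$ is continuous, non-negative by convexity, and positive at $0$. Since $\partial_1f\ge1$, the $(1,1)$ entry of the bias, which is its only non-zero entry, is at least $c\,t\,\mathbb P(|X_1|\le ct)$ for some $c>0$.

If $X_1$ has an atom at $0$, the bias has exact order $h$. Then (P1) fails, and (P2) eventually fails whenever $h\to0$ and $Nh^2\to\infty$. So the range in Corollary 1(i) is optimal in order. Merely having a density does not restore (P1): a density proportional to $|x_1|^{-1/2}$ gives a bias of order at least $h^{3/2}$.

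### 5.4. Forward differences

Take $\beta=(0,1)$, $\zeta=(-1,1)$, $X=0$ and $f(x)=(a^2+|x|^2)^{1/2}$ with $a>0$, so that $M_1=1$. As $a/t\to0$, we have $\Delta(0,z)\to|z|$ and
$$N\operatorname{Var}(\operatorname{Tr}\widehat{C'})\to(\mathbb E|Z|^4)^2/d=81d^3/25 .$$
On the other hand, $N\mathcal V$ has order $d$. So the oddness assumption in Proposition 2 cannot be dropped.

## 6. Conclusion

One first-order expansion controls both the bias and the variance of the estimator of [1]. The resulting bounds are explicit, hold for all $h$ and $N$, and include the missing cross term. With $h\propto N^{-\tau}$, the parametric rate holds for $\tau\ge\frac12$ in general. For regular inputs it holds throughout the range $\frac14<\tau<1$ proposed in [1].

## Appendix A. Proof of Theorem 1

By (2) and (A1),
$$\Delta(x,z)=\nabla f(x)\cdot z+\rho(x,z),\qquad\rho(x,z):=\frac1t\sum_\ell\zeta_\ell\,r(x,t\beta_\ell z),\qquad|\rho(x,z)|\le\varepsilon|z|^2.\tag{6}$$

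*Bias.* By (6), $\mathbb E[\Delta(x,Z)Z]=\nabla f(x)+b(x)$, where $b(x):=\mathbb E[\rho(x,Z)Z]$. For every unit vector $u$,
$$|u\cdot b(x)|\le\varepsilon\,\mathbb E|Z|^3\,\mathbb E|u\cdot U|\le\delta,$$
so $|b(x)|\le\delta$. Write $g=\nabla f(X)$ and $b=b(X)$. The independence of $X,Z,Z'$ gives
$$\mathbb E\widehat{C'}-C'=\mathbb E\big[A(bb^T+bg^T+gb^T)A\big].\tag{7}$$
The matrix in parentheses has norm at most $\delta^2+2M_1\delta$, which proves (4). The trace of (7) is $\mathbb E[|Ab|^2+2Ab\cdot Ag]$, and its absolute value is at most $(\delta^2+2M_1\delta)\,\mathbb E\|A\|^2$.

*Variance.* For a unit vector $u$, (6), the Cauchy–Schwarz inequality and (1) give
$$\|\Delta(x,Z)\,u\cdot Z\|_2\le\|\nabla f(x)\cdot Z\|_4\,\|u\cdot Z\|_4+\varepsilon\sqrt{\mathbb E|Z|^6/d}\le\sqrt{\tfrac{27}5}\,M_1+\tfrac4{\sqrt7}\,\delta .$$
Hence, with $q:=\frac{27}5(M_1+\delta)^2$,
$$\mathbb E\big[\Delta(x,Z)^2(u\cdot Z)^2\big]\le q|u|^2\qquad\text{for all }x,u\in\mathbb R^d.\tag{8}$$
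Condition on $X$. Apply (8) first to $Z'$ with $u=A^2Z$, and then to $Z$ with $u$ equal to each row of $A^2$:
$$N\operatorname{Var}(\operatorname{Tr}\widehat{C'})\le\mathbb E\big[\Delta(X,Z)^2\Delta(X,Z')^2(A^2Z\cdot Z')^2\big]\le q\,\mathbb E\big[\Delta(X,Z)^2|A^2Z|^2\big]\le q^2\,\mathbb E\operatorname{Tr}A^4.\tag{9}$$
Since $(27/5)^2<30$, adding the squared bias gives (5). ∎

## Appendix B. Proof of Proposition 1

The gradient of $f$ is $6M_2$-Lipschitz. To see this, maximize over $|v|=|y|$ in the identity
$$(\nabla f(x+y)-\nabla f(x))\cdot v=r(x,y+v)-r(x,y)-r(x+y,v).$$

In (7), the term $bb^T$ contributes $\mathcal O(h^2)$. The $(j,k)$ entry of $\mathbb E[Abg^TA]$ is $\int\psi(x)\cdot b(x)\,dx$, where $\psi:=p\,(G^{-1}\nabla f)_k\,G^{-1}e_j$. As $\psi$ is $p$ times a bounded Lipschitz map, there is $K'$ such that $\int|\psi(x+y)-\psi(x)|\,dx\le K'|y|$ for all $y$.

Fix $y$ and put $\phi_s(x):=(\nabla f(x+sy)-\nabla f(x))\cdot y$. Then
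$$r(x,y)=\int_0^1\phi_s(x)\,ds,\qquad r(x,-y)=\int_0^1\phi_s(x-sy)\,ds,\qquad|\phi_s|\le6M_2s|y|^2 .$$
A change of variables gives
$$\left|\int\psi(x)\big(r(x,y)-r(x,-y)\big)dx\right|=\left|\int_0^1\!\!\int\big(\psi(x)-\psi(x+sy)\big)\phi_s(x)\,dx\,ds\right|\le2M_2K'|y|^3 .$$
Since $Z$ is symmetric,
$$b(x)=\frac1{2t}\sum_\ell\zeta_\ell\,\mathbb E\big[\big(r(x,t\beta_\ell Z)-r(x,-t\beta_\ell Z)\big)Z\big].$$
Therefore $|\int\psi\cdot b\,dx|\le M_2K'B_3\,t^2\,\mathbb E|Z|^4=\mathcal O(h^2)$. The remaining term of (7) is the transpose of this one. ∎

## Appendix C. Proof of Proposition 2

We use the rotation argument of Maurey and Pisier [11]. Fix $x$, and put $F:=\Delta(x,\cdot)$ and $M:=M_1B_1$. The function $F$ is odd and $|\nabla F|\le M$.

For $d\ge2$, let $W$ be, given $(R,U)$, a uniform unit vector orthogonal to $U$. Put $U_\theta:=U\cos\theta+W\sin\theta$. For each $\theta$, the pair $(U_\theta,\dot U_\theta)$ has the law of $(U,W)$ and is independent of $R$. Oddness gives
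$$2F(Z)=-\int_0^\pi|Z|\,\nabla F(|Z|U_\theta)\cdot\dot U_\theta\,d\theta .$$
By Minkowski's inequality and the fourth moment of a uniform unit vector in dimension $d-1$,
$$\mathbb EF(Z)^4\le\left(\frac\pi2\right)^4M^4\,\frac{3\,\mathbb E|Z|^4}{d^2-1}.$$
Using (1) and $d^5\le(d^2-1)^2(d+2)$, we get
$$\sqrt\kappa\,\mathbb EF(Z)^4\le(\pi/2)^4(27/5)^{3/2}M^4<77M^4 .$$
For $d=1$, the same bound follows from $|F(z)|\le M|z|$.

By the Cauchy–Schwarz inequality, (8) now holds with $q^2=77\sqrt\kappa\,M^4$. Also,
$$\|Z^TA^2Z'\|_4^2=\big(\kappa\,\mathbb E|A^2Z|^4\big)^{1/2}\ge\sqrt\kappa\,\mathbb E\operatorname{Tr}A^4 .$$
So (9) gives $\operatorname{Var}(\operatorname{Tr}\widehat{C'})\le77M^4N^{-1}\|Z^TA^2Z'\|_4^2\le\mathcal V$. ∎

## References

[1] M. Lamboni, S. Kucherenko, Active subspace methods and derivative-based Shapley effects for functions with non-independent variables, arXiv preprint, January 2026.

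[2] P. G. Constantine, A. Eftekhari, M. B. Wakin, Computing active subspaces efficiently with gradient sketching, arXiv:1506.04190.

[3] A. Eftekhari, M. B. Wakin, P. Li, P. G. Constantine, Randomized learning of the second-moment matrix of a smooth function, arXiv:1612.06339.

[4] M. Lamboni, Optimal and efficient approximations of gradients of functions with nonindependent variables, Axioms 13 (2024) 426.

[5] O. Shamir, An optimal algorithm for bandit and zero-order convex optimization with two-point feedback, arXiv:1507.08752.

[6] A. Akhavan, E. Chzhen, M. Pontil, A. B. Tsybakov, A gradient estimator via L1-randomization for online zero-order optimization with two point feedback, arXiv:2205.13910.

[7] J. C. Duchi, M. I. Jordan, M. J. Wainwright, A. Wibisono, Optimal rates for zero-order convex optimization: the power of two function evaluations, arXiv:1312.2139.

[8] A. S. Berahas, L. Cao, K. Choromanski, K. Scheinberg, A theoretical and empirical comparison of gradient approximations in derivative-free optimization, arXiv:1905.01332.

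[9] X. Deng, C. H. Papadimitriou, On the complexity of cooperative solution concepts, Mathematics of Operations Research 19 (1994) 257–266.

[10] M. Mayer, M. V. Wüthrich, Shapley values: paired-sampling approximations, arXiv:2508.12947.

[11] G. Pisier, Probabilistic methods in the geometry of Banach spaces, in: Probability and Analysis, Lecture Notes in Mathematics 1206, Springer, 1986, 167–241.
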